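\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{The Price of Parameter-Free Nonconvex Finite-Sum Optimization,\\ with and without Acceptance Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what it costs not to know the smoothness constants of a nonconvex sum of $n$ functions.
For every vector of componentwise constants, we find the dimension-free randomized complexity of reaching an $\epsilon$-stationary point, up to powers of $\log n$ and outside a nearly trivial range of $\epsilon$.
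When the constants are known, the complexity is governed by their $2/3$-power mean, which improves on the importance-sampling bound by a factor of up to $\tilde\Theta(\sqrt n)$.
When they are unknown, the largest possible loss is a factor $\tilde\Theta(n^{2/5})$ if function values are available, and $\tilde\Theta(\sqrt n)$ if only gradients are.
Function values alone can save a factor $\tilde\Theta(\sqrt n)$.
Thus both parameter-freeness and the removal of function-value tests can have a polynomial price.
All upper bounds come from one normalized variance-reduced scheme that learns its sampling rates.
It needs only $\epsilon$ and a bound $\Delta$ on the initial gap, and dispensing with $\Delta$ costs a factor $O(1+\log^2\Delta)$.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex optimization, parameter-free algorithms, finite sums, variance reduction, acceptance tests, lower bounds

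\noindent\textbf{MSC2020:} 90C26, 90C15, 90C60, 68Q25

\section{Introduction}
This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^d}\ \Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
in which $\nabla f_i$ is $L_i$-Lipschitz, $f(0)-\inf f\le\Delta$, and no convexity is assumed.
The goal is an $\epsilon$-stationary point, meaning $\norm{\nabla f(x)}\le\epsilon$, and the cost is the number of queries to individual components.

\citet{marumo2026} recently showed that many nonconvex methods need neither problem parameters nor acceptance tests.
If steps are regularized strongly enough, a wrong parameter does only limited damage, and the optimal dependence on $\epsilon$ survives.
Their bounds become optimal in the other parameters once these are supplied.
When only a few scalars are unknown, a grid search supplies them at logarithmic cost \citep{attia2024,khaled2024,zhao2026}.
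These results suggest that neither parameters nor function values are worth more than logarithmic factors in high-dimensional smooth nonconvex optimization.

Problem \eqref{eq:problem}, however, has $n$ smoothness constants, far too many for a grid search.
They also matter.
Write $\bar L_p:=(\frac1n\sum_iL_i^p)^{1/p}$.
In terms of these constants, PAGE with uniform sampling \citep{li2021}, which is the method treated in \citep{marumo2026}, uses $O(n+\sqrt n\,\bar L_2\Delta\epsilon^{-2})$ queries.
Importance sampling lowers $\bar L_2$ to $\bar L_1$ \citep{tyurin2023}, but takes every $L_i$ as input.
We ask how much this knowledge is worth, and whether acceptance tests help when it is missing.

\paragraph{Contributions.}
We answer both questions for every vector $L$.
Sort the constants so that $L_1\ge\dots\ge L_n\ge0$, let $\kappa_i:=L_i\Delta/(n\epsilon^2)$, and define
\begin{equation}\label{eq:SVG}
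\begin{gathered}
  S:=\Big(\sum_{i=1}^n\kappa_i^{2/3}\Big)^{3/2}=\frac{\sqrt n\,\bar L_{2/3}\Delta}{\epsilon^2},\\
  V:=\max_{1\le m\le n}\min\big\{m,\ (m\kappa_m^2)^{1/3}\big\},\qquad
  G:=\max_{1\le m\le n}\min\big\{(m\kappa_m)^{1/2},\ (m\kappa_m^2)^{1/3}\big\}.
\end{gathered}
\end{equation}
Suppose that $n\ge2$ and $\bar L_1\Delta\ge2\epsilon^2$.
The latter condition is mild, since the origin is already $\epsilon$-stationary when $\bar L_1\Delta\le\epsilon^2/2$.
Theorem~\ref{thm:main} gives the following optimal complexities over all randomized algorithms, in unrestricted dimension.
\begin{center}
\begin{tabular}{llll}
\toprule
Constants $L_i$ & Oracle & Complexity & Largest ratio to first row\\
\midrule
known & gradients, with or without values & $\tilde\Theta(n+S)$ & $1$\\
unknown & gradients and values & $\tilde\Theta(n+S+nV)$ & $\tilde\Theta(n^{2/5})$\\
unknown & gradients only & $\tilde\Theta(n+S+nG)$ & $\tilde\Theta(n^{1/2})$\\
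\bottomrule
\end{tabular}
\end{center}
In the last two rows, our algorithms receive only $\epsilon$ and $\Delta$, and $\Delta$ can be dropped at the cost of a factor $O(1+\log^2\Delta)$.
The lower bounds hold even for algorithms that know $\Delta$ and the sorted list of constants, and lack only their assignment to components.
The table has four consequences.
\begin{itemize}
\item The importance-sampling bound is not optimal even when the constants are known. The correct mean is $\bar L_{2/3}$, which can be $\sqrt n$ times smaller than $\bar L_1$ and $n$ times smaller than $\bar L_2$.
\item Parameter-freeness can have a polynomial price, which no use of tests, restarts or randomization avoids.
\item Function values can be worth a polynomial factor. If $\kappa_1=n$ and the other components are affine, an acceptance test gives $\tilde O(n)$ queries, while every gradient-only method needs $\Omega(n^{3/2})$.
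\item The price is of lower order in $\epsilon$, because $G\le\sqrt{\bar L_1\Delta}/\epsilon$. For small $\epsilon$, our method without acceptance tests matches the first row up to logarithms.
\end{itemize}
To our knowledge, these characterizations are new for unequal constants.
The algorithms build on the robustness principle of \citep{marumo2026}: a normalized step limits the damage caused by a wrong sampling rate.
We add an occasional full inspection of the components, and charge that damage to the information the inspection reveals.

\paragraph{Organization.}
Section~\ref{sec:recipe} describes the common scheme.
Sections~\ref{sec:free} and~\ref{sec:test} analyze it without and with an acceptance test, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:price} combines the results.
Earlier work is discussed at the end of each of these sections, and Section~\ref{sec:conclusion} lists open questions.

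\paragraph{Notation.}
The Euclidean norm is $\norm{\cdot}$.
For $b\in\R^n$ and $p>0$, let $\norm b_p:=(\sum_i|b_i|^p)^{1/p}$, and let $b_H$ be the restriction of $b$ to $H\subseteq[n]:=\{1,\dots,n\}$.
A function is $L$-smooth if its gradient is $L$-Lipschitz.
Throughout, $n\ge2$, $L_1,\Delta,\epsilon>0$, and
\[
  h:=\lceil\log_2n\rceil,\qquad N:=2^h,\qquad M:=\norm L_{2/3}/n .
\]
The symbols $O,\Omega,\Theta$ hide universal constants, and a tilde additionally hides powers of $h$.

\section{A recipe for learning the sampling rates}\label{sec:recipe}
All upper bounds use the following assumption.
Our algorithms treat the indices symmetrically, so the analysis may number the components in decreasing order of $L_i$.

\begin{assumption}\label{asm}
Each $f_i\colon\R^d\to\R$ is $L_i$-smooth, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\subsection{Preliminaries: Two inequalities}
The first lemma converts the maxima in \eqref{eq:SVG} into sums.

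\begin{lemma}\label{lem:sums}
We have $\max_m m^{3/2}\kappa_m\le S\le(2h)^{3/2}\max_m m^{3/2}\kappa_m$, and
\[
  \sum_{i=1}^n\min\Big\{1,\frac{\kappa_i^2}{V^2}\Big\}\le2hV,\qquad
  \sum_{i=1}^n\min\Big\{\frac{\kappa_i}{G},\frac{\kappa_i^2}{G^2}\Big\}\le2hG.
\]
\end{lemma}
\begin{proof}
For each $m$, either $m\le V$ or $m\kappa_m^2\le V^3$, so the $m$th term of the first sum is at most $V/m$.
Likewise, the $m$th term of the second sum is at most $G/m$, and $\kappa_m^{2/3}\le(\max_j j^{3/2}\kappa_j)^{2/3}/m$.
The three upper bounds follow from $\sum_{m\le n}1/m\le2h$.
Finally, $S^{2/3}\ge m\kappa_m^{2/3}$ because $\kappa$ is sorted.
\end{proof}

\begin{lemma}[{\citep[Theorem 3.5]{pinelis1994}}]\label{lem:pinelis}
Let $X_1,\dots,X_n$ be independent mean-zero random vectors in $\R^d$ with $\norm{X_i}\le c_i$.
Then $\Pr[\norm{\sum_iX_i}>\lambda\norm c_2]\le2e^{-\lambda^2/2}$ for every $\lambda>0$.
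\end{lemma}
Under the same hypotheses, orthogonality gives $\E\norm{\sum_iX_i}\le\norm c_2$.

\subsection{Epochs and audits}
The scheme keeps estimates $0\le\hat L_i\le L_i$ and alternates two operations.
For an integer $1\le t<N$, let $w_t$ be the largest power of two dividing $t$, and let $t^-:=t-w_t$.
Put $A(0):=\emptyset$ and $A(t):=\{t\}\cup A(t^-)$, so that $|A(t)|\le h$.

\paragraph{An epoch.}
Given a point $y_0$ and a step length $r>0$, set
\begin{equation}\label{eq:rates}
  q_i:=\frac1n+\frac{\hat L_i^{2/3}}{\sum_j\hat L_j^{2/3}},
\end{equation}
omitting the second term if $\hat L=0$, and compute $g_0:=\nabla f(y_0)$.
For $t=1,\dots,N$, take the step
\begin{equation}\label{eq:step}
  y_t:=y_{t-1}-r\,g_{t-1}/\norm{g_{t-1}},
\end{equation}
with $y_t:=y_{t-1}$ if $g_{t-1}=0$.
If $t<N$, then draw a set $I_t$ that contains each $i$ independently with probability $\pi_{it}:=\min\{1,q_iw_t\}$, and set
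\begin{equation}\label{eq:estimator}
  g_t:=g_{t^-}+\frac1n\sum_{i\in I_t}\frac{\delta_{it}}{\pi_{it}},\qquad
  \delta_{it}:=\nabla f_i(y_t)-\nabla f_i(y_{t^-}).
\end{equation}
The step \eqref{eq:step} is the limit, as $p\to\infty$, of the minimizer of $\inner{g_{t-1}}{s}+\frac1p\norm{s/r}^p$.
It is therefore the extreme case of higher-order regularization.

\paragraph{An audit.}
Let $\ell_{it}:=\norm{\delta_{it}}/(rw_t)$.
Since $\norm{y_t-y_{t^-}}\le rw_t$, we have $\ell_{it}\le L_i$.
After an epoch, an audit at an index $0\le\tau<N$ evaluates all component gradients at the points $y_t$ with $t\in A(\tau)\cup\{0\}$.
It then updates
\[
  \hat L_i\leftarrow\max\Big\{\hat L_i,\ \max_{t\in A(\tau)}\ell_{it}\Big\}\qquad(i\in[n]),
\]
where an empty maximum is zero.
This preserves $\hat L_i\le L_i$.
The audit also yields the exact gradient of $f$ at the \emph{audited point} $y_\tau$.

Since $\sum_iq_i\le2$ and $\sum_{t=1}^{N-1}w_t=hN/2$, an epoch and its audit use $O(nh)$ queries in expectation, conditionally on the past.

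\subsection{Three basic estimates}
The first estimate relates progress to the error $e_t:=g_t-\nabla f(y_t)$.
It is standard for normalized steps; see, e.g., \citep{cutkosky2020}.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{asm}, for $0\le t<N$,
\[
  f(y_{t+1})-f(y_t)\le-r\norm{\nabla f(y_t)}+2r\norm{e_t}+Mr^2/2.
\]
\end{lemma}
\begin{proof}
The function $f$ is $M$-smooth because $\norm L_1\le\norm L_{2/3}$.
Moreover,
\[
  \inner{\nabla f(y_t)}{y_{t+1}-y_t}\le-r\norm{g_t}+r\norm{e_t}\le-r\norm{\nabla f(y_t)}+2r\norm{e_t}.\qedhere
\]
\end{proof}

Unrolling \eqref{eq:estimator} gives
\begin{equation}\label{eq:error}
  e_\tau=\sum_{t\in A(\tau)}\xi_t,\qquad
  \xi_t:=\sum_{i=1}^nX_{it},\qquad
  X_{it}:=\frac1n\Big(\frac{\one[i\in I_t]}{\pi_{it}}-1\Big)\delta_{it}.
\end{equation}
The second estimate separates the components whose constants are badly underestimated.
Define $b_t\in\R^n$ by $b_{it}:=\ell_{it}\one[\ell_{it}>2\hat L_i]$, where $\hat L$ is the estimate used during the epoch.
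Let $\mathcal H_t$ be the history just before $I_t$ is drawn.
It determines $b_t$ and every $\delta_{it}$.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{asm}, for every $H\subseteq[n]$ and $1\le t<N$,
\begin{gather}
  \E\big[\norm{\xi_t}\bigm|\mathcal H_t\big]\le r\big(2M+\norm{(b_t)_H}_1+\norm{(b_t)_{H^c}}_2\big),\label{eq:mean}\\
  \Pr\big[\norm{\xi_t}>3\sqrt h\,r(2M+\norm{b_t}_2)\bigm|\mathcal H_t\big]\le2e^{-9h/2}.\label{eq:tail}
\end{gather}
\end{lemma}
\begin{proof}
Given $\mathcal H_t$, the vectors $X_{it}$ are independent and have mean zero.
If $\pi_{it}=1$, then $X_{it}=0$.
Otherwise $\pi_{it}=q_iw_t$.
In both cases, $\norm{X_{it}}\le c_i:=r\ell_{it}/(nq_i)$.

Let $U:=\{i:\ell_{it}\le2\hat L_i\}$ and $Z:=\sum_j\hat L_j^{2/3}$.
Indices in $U$ with $\hat L_i=0$ have $c_i=0$.
For the others, $q_i\ge\hat L_i^{2/3}/Z$.
Hence
\[
  \sum_{i\in U}c_i^2\le\frac{4r^2Z^2}{n^2}\sum_i\hat L_i^{2/3}=\frac{4r^2Z^3}{n^2}\le4r^2M^2.
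\]
For $i\notin U$, the bound $q_i\ge1/n$ gives $c_i\le rb_{it}$.
Thus $\norm c_2\le r(2M+\norm{b_t}_2)$, and Lemma~\ref{lem:pinelis} gives \eqref{eq:tail}.
For \eqref{eq:mean}, use orthogonality on $U$ and on $H^c\setminus U$, and the triangle inequality on $H\setminus U$.
\end{proof}

The third estimate limits how often an audit can find the same component underestimated.
If epoch $k$ is audited at $\tau$, put $\bar b_i^k:=\max_{t\in A(\tau)}b_{it}$.
If it is not audited, put $\bar b^k:=0$.

\begin{lemma}\label{lem:doubling}
Under Assumption~\ref{asm}, for every $i$ and every nondecreasing function $\psi$ with $\psi(0)=0$,
\[
  \sum_k\psi(\bar b_i^k)\le\sum_{j=0}^\infty\psi(2^{-j}L_i).
\]
\end{lemma}
\begin{proof}
If $\bar b_i^k>0$, then $\bar b_i^k>2\hat L_i$, and the audit sets $\hat L_i$ to $\bar b_i^k$.
Each nonzero value therefore exceeds twice the preceding one, and none exceeds $L_i$.
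\end{proof}

\paragraph{Related work.}
Normalized steps were combined with recursive gradient differences in SPIDER \citep{fang2018}.
Arranging such differences along a binary tree is an idea from private optimization \citep{asi2021,arora2023}.
In \eqref{eq:estimator}, component $i$ is evaluated with certainty whenever $w_t\ge1/q_i$, so each component has its own refresh period.
Its error then scales as $L_i/q_i$, and minimizing $\sum_iL_i^2/q_i^2$ for fixed $\sum_iq_i$ gives the exponent $2/3$.

\section{A method without acceptance tests}\label{sec:free}
\subsection{Algorithm}
\emph{Algorithm A} takes a step length $r$ and an integer $P\ge1$.
It starts at the origin with $\hat L=0$ and runs $P$ epochs, each beginning where the previous one ended.
Every epoch is audited at an independent uniform index $\tau\in\{0,\dots,N-1\}$.
The output $\hat x$ is the audited point with the smallest gradient norm.
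No function value is used and no step is rejected.
The \emph{tuned} version starts with $\hat L=L$ instead.

\subsection{Complexity analysis}
We begin with a bound that holds for an arbitrary step length.

\begin{lemma}\label{lem:general}
Under Assumption~\ref{asm}, for all $r>0$, $P\ge1$ and $H\subseteq[n]$, Algorithm A satisfies
\begin{equation}\label{eq:general}
  \E\norm{\nabla f(\hat x)}\le\frac{\Delta}{rNP}+5hr\Big(M+\frac{\norm{L_H}_1}{P}+\frac{\norm{L_{H^c}}_2}{\sqrt P}\Big).
\end{equation}
For the tuned version, the two terms involving $H$ can be omitted.
\end{lemma}
\begin{proof}
The audit index of epoch $k$ is independent of that epoch.
Hence \eqref{eq:error} and \eqref{eq:mean} give
\[
  \frac1N\sum_{t=0}^{N-1}\E\norm{e_t}=\E\norm{e_\tau}\le hr\,\E\big[2M+\norm{\bar b^k_H}_1+\norm{\bar b^k_{H^c}}_2\big].
\]
Lemma~\ref{lem:doubling} yields $\sum_k\bar b_i^k\le2L_i$ and $\sum_k(\bar b_i^k)^2\le\frac43L_i^2$.
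Therefore $\sum_k\norm{\bar b_H^k}_1\le2\norm{L_H}_1$ and, by Cauchy--Schwarz, $\sum_k\norm{\bar b^k_{H^c}}_2\le2\sqrt P\norm{L_{H^c}}_2$.
The expected error, averaged over all $NP$ steps, is thus at most $2hr$ times the parenthesis in \eqref{eq:general}.

Sum Lemma~\ref{lem:descent} over all steps and divide by $rNP$.
This bounds the expected average gradient norm by the right-hand side of \eqref{eq:general}.
The average over the audited points has the same expectation, and it is at least $\norm{\nabla f(\hat x)}$.
In the tuned version, every $b_t$ vanishes.
\end{proof}

The choice $r=c/\sqrt{NP}$, with any $c>0$, already gives a parameter-free guarantee in the sense of \citep{marumo2026}.
For the optimal dependence on $L$ we take
\begin{equation}\label{eq:r}
  r:=\frac{8\Delta}{\epsilon NP},\qquad\text{so that}\qquad
  rL_i\le\frac{8\epsilon\kappa_i}{P}\quad\text{and}\quad rM\le\frac{8\epsilon S}{nP}.
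\end{equation}

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{asm} holds and choose $r$ by \eqref{eq:r}.
If $P\ge400h(S/n+G)$, then the output of Algorithm A is $\epsilon$-stationary with probability at least $3/4$.
For the tuned version, $P\ge400hS/n$ suffices.
The expected number of queries is $O(nhP)$.
\end{theorem}
\begin{proof}
Take $H:=\{i:\kappa_i>G\}$.
By Lemma~\ref{lem:sums}, $\norm{\kappa_H}_1\le2hG^2$ and $\norm{\kappa_{H^c}}_2^2\le2hG^3$.
Substitution in \eqref{eq:general} gives
\[
  \frac{\E\norm{\nabla f(\hat x)}}{\epsilon}
  \le\frac18+40h\Big(\frac S{nP}+\frac{2hG^2}{P^2}+\frac{\sqrt{2hG^3}}{P^{3/2}}\Big)
  \le\frac18+40\Big(\frac1{400}+\frac2{400^2}+\frac{\sqrt2}{8000}\Big)<\frac14.
\]
Markov's inequality finishes the proof.
In the tuned version, the terms involving $G$ are absent.
\end{proof}

Corollary~\ref{cor:free} below removes the need to choose $P$ or to know $\Delta$.

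The method also retains the PAGE guarantee, up to logarithms, under the average-smoothness condition $\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}^2\le L_{\rm av}^2\norm{x-y}^2$.
In that case $f$ is $L_{\rm av}$-smooth, and $q_i\ge1/n$ gives $\norm c_2\le r\sqrt nL_{\rm av}$ in the proof of Lemma~\ref{lem:error}.
So \eqref{eq:general} holds with $\sqrt nL_{\rm av}$ in place of the parenthesis.

\paragraph{Related work.}
\citet{horvath2019} developed nonuniform sampling for nonconvex variance reduction, and \citet{tyurin2023} obtained $O(n+\sqrt n\bar L_1\Delta\epsilon^{-2})$ for PAGE.
Both take the constants as input.
The parameter-free finite-sum methods of \citep{kavis2022,jiang2024,marumo2026} sample uniformly.
Estimating the $L_i$ during a run is a known practical device \citep{schmidt2017}, and sampling distributions have also been learned by bandit algorithms \citep{borsos2018}.
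The new point in Theorem~\ref{thm:free} is a bound on the total cost of learning that Section~\ref{sec:lower} shows to be optimal up to logarithms.

\section{A method with an acceptance test}\label{sec:test}
In Algorithm A, one unnoticed component can undo the progress of many epochs.
An acceptance test confines the loss to one epoch, and it also tells us where to audit.

\subsection{Algorithm}
\emph{Algorithm B} starts at the origin with $\hat L=0$, chooses $r$ by \eqref{eq:r}, and runs $P$ epochs.
An epoch is accepted if
\[
  f(y_N)\le f(y_0)-N\epsilon r/2,
\]
and the next epoch then starts at $y_N$.
Otherwise, the algorithm finds an index $\tau$ with
\begin{equation}\label{eq:witness}
  f(y_{\tau+1})-f(y_\tau)>-\epsilon r/2,
\end{equation}
audits at $\tau$, and starts the next epoch at $y_0$.
The output is the audited point with the smallest gradient norm.

Bisection finds $\tau$ with $h$ evaluations of $f$: if $f(y_b)-f(y_a)>-(b-a)\epsilon r/2$, then the same inequality holds for one half of $[a,b]$.
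An epoch therefore still costs $O(nh)$ queries in expectation.

\subsection{Complexity analysis}
\begin{theorem}\label{thm:test}
Suppose that Assumption~\ref{asm} holds.
If $P\ge500h^2(S/n+V)$, then the output of Algorithm B is $\epsilon$-stationary with probability at least $3/4$.
The expected number of queries is $O(nhP)$.
\end{theorem}
\begin{proof}
An accepted epoch lowers $f$ by at least $4\Delta/P$, so at most $P/4$ epochs are accepted.
Call an epoch \emph{typical} if $\norm{\xi_t}\le3\sqrt h\,r(2M+\norm{b_t}_2)$ for all $t$.
By \eqref{eq:tail}, an epoch is atypical with probability at most $2Ne^{-9h/2}\le1/16$.
With probability at least $3/4$, at most $P/4$ epochs are atypical.
On this event, at least $P/2$ epochs are both typical and rejected.
Assume for contradiction that no audited point is $\epsilon$-stationary.

Consider a typical rejected epoch $k$.
Combining \eqref{eq:witness}, Lemma~\ref{lem:descent} and \eqref{eq:error}, we obtain
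\[
  \frac\epsilon2<2\norm{e_\tau}+\frac{Mr}2\le13h^{3/2}rM+6h^{3/2}r\norm{\bar b^k}_2.
\]
By \eqref{eq:r} and the choice of $P$, we have $13h^{3/2}rM\le\epsilon/4$.
With $\theta:=\epsilon/(24h^{3/2}r)$, it follows that $\norm{\bar b^k}_2>\theta$ and $M\le\theta$.
In particular, $\sum_i\psi(\bar b_i^k)\ge1$ for $\psi(b):=\min\{1,b^2/\theta^2\}$.

Since $L_i\le nM\le2^h\theta$, we have $\sum_{j\ge0}\psi(2^{-j}L_i)\le(h+2)\psi(L_i)\le3h\psi(L_i)$.
Also, \eqref{eq:r} gives $L_i/\theta\le192h^{3/2}\kappa_i/P\le\kappa_i/V$.
Lemmas~\ref{lem:doubling} and~\ref{lem:sums} now yield
\[
  \frac P2\le\sum_k\sum_i\psi(\bar b_i^k)\le3h\sum_i\min\Big\{1,\frac{\kappa_i^2}{V^2}\Big\}\le6h^2V,
\]
which contradicts the choice of $P$.
\end{proof}

Only two scalars, $P$ and $\Delta$, remain to be chosen, and a search removes them.

\begin{corollary}\label{cor:free}
Under Assumption~\ref{asm}, there are algorithms with inputs $\epsilon$ and $\Delta$ alone that stop at an $\epsilon$-stationary point after an expected
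\[
  O\big(h^2(n+S+nG)\big)\qquad\text{and}\qquad O\big(h^3(n+S+nV)\big)
\]
queries, without and with function values, respectively.
If $\epsilon$ is the only input, the same bounds hold with an extra factor $1+\log^2\Delta$.
\end{corollary}
\begin{proof}
At stage $s=0,1,\dots$, run Algorithm A or B afresh with $P=2^s$ and the step length \eqref{eq:r}.
Stop when an audited point is $\epsilon$-stationary.
Stage $s$ costs $O(nh2^s)$ in expectation.
Once $2^s$ reaches the threshold of Theorem~\ref{thm:free} or~\ref{thm:test}, each stage fails with probability at most $1/4$.
The expected costs of the later stages therefore decrease geometrically.

If $\Delta$ is unknown, let stage $s$ make one run for each integer $j$ with $1+j^2\le2^s$, using the guess $2^j$ for $\Delta$ and $P=\lceil2^s/(1+j^2)\rceil$.
The stage still contains $O(2^s)$ epochs.
The guess with $j=\lceil\log_2\Delta\rceil$ is a valid gap bound, and it at most doubles $S$, $V$ and $G$.
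The same argument applies.
\end{proof}

\paragraph{Related work.}
Exact acceptance tests are an established safeguard for models that are accurate only with some probability \citep{cartis2018}, and \citet{wu2026} use them for higher-order finite-sum methods.
Here the model may fail with probability close to one in a given epoch.
The analysis instead counts the failures, using the fact that each typical one forces substantial increases in $\hat L$.

\section{Lower bounds}\label{sec:lower}
Let $\mathcal F$ be the class of tuples $(f_1,\dots,f_n)$, in any dimension, that satisfy Assumption~\ref{asm}.
Let $\mathcal F'$ consist of all their rearrangements.
A query $(i,x)$ returns $\nabla f_i(x)$, together with $f_i(x)$ if values are available.
The complexity of a class is the least $Q$ such that some randomized algorithm, on every member, makes at most $Q$ queries and outputs an $\epsilon$-stationary point with probability at least $1/2$.
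The algorithm may depend on $L$, $\Delta$ and $\epsilon$.

Write $Q_{\rm tuned}$ for the complexity of $\mathcal F$ with values, and $Q_{\rm val}$ and $Q_{\rm grad}$ for that of $\mathcal F'$ with and without values.
Clearly $Q_{\rm tuned}\le Q_{\rm val}\le Q_{\rm grad}$.
Our hard instances are random, so we may fix the random seed of the algorithm and treat it as deterministic.

\subsection{Building blocks}
Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$.
For a unit vector $u\in\R^D$ and $y\in\R^D$, define
\[
  \nu(y):=\sqrt{1+\norm y^2},\quad \rho(y):=\frac y{\nu(y)},\quad
  \zeta(y):=\inner u{\rho(y)},\quad z(y):=2\inner uy-\nu(y).
\]
Then $z=\nu(2\zeta-1)$ and
\[
  \nabla\nu=\rho,\qquad\nabla\zeta=\frac{u-\zeta\rho}{\nu},\qquad\nabla z=2u-\rho,\qquad\norm{\nabla^2z}\le\frac1\nu .
\]
The first two derivatives of $\nu$, $\zeta$ and $z$ are bounded independently of $D$.

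\begin{lemma}\label{lem:gadget}
Let $v:=\frac12\rho-a\nabla\zeta-\theta\nabla z$ with $a\ge1$ and $\theta\ge0$.
If $\zeta\le1/2$ or $\theta\ge3/4$, then $\norm v>1/8$.
\end{lemma}
\begin{proof}
Let $\perp$ denote the part orthogonal to $u$. We have
\[
  \inner vu=\frac\zeta2-\frac{a(1-\zeta^2)}\nu-\theta(2-\zeta),\qquad
  v_\perp=\Big(\frac12+\theta+\frac{a\zeta}\nu\Big)\rho_\perp .
\]
If $\theta\ge3/4$, then $\inner vu\le-1/4$.
Now let $\zeta\le1/2$ and suppose that $\norm v\le1/8$.
The first identity gives $\zeta\ge-1/4$, and it gives $a/\nu\le2/15$ if $\zeta<0$.
The coefficient of $\rho_\perp$ is therefore at least $1/4$, so $\norm{\rho_\perp}\le1/2$.
Hence $\nu^{-2}=1-\zeta^2-\norm{\rho_\perp}^2\ge1/2$.
This implies $\inner vu\le\frac14-\frac3{4\sqrt2}<-\frac18$, a contradiction.
\end{proof}

Our chains use $T$ blocks $x_1,\dots,x_T\in\R^D$ and independent uniform vectors $u_j\in\{\pm D^{-1/2}\}^D$.
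We write $\zeta_j$ and $z_j$ for the functions of $x_j$ built from $u_j$.
If $\norm y\le1$ and $u'$ is the restriction of $u_j$ to a fixed set of coordinates, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
  \Pr[\inner{u'}y\ge1/8]\le e^{-D/128}.
\end{equation}

All chains are rescaled in the same way.
Let $C_0\ge1$ be a universal constant that bounds the smoothness of all functions $\phi_i$ constructed below.
Suppose that $\sum_i\phi_i=\omega F$ and $F(0)-\inf F\le B$.
Put
\[
  f_i(x):=\frac{L_m\beta^2}{C_0}\phi_i(x/\beta),\qquad\beta:=\frac{8C_0n\epsilon}{\omega L_m}.
\]
Each $f_i$ is $L_m$-smooth and $\nabla f(x)=8\epsilon\nabla F(x/\beta)$.
The gap of $f$ is at most $\Delta$ provided that
\begin{equation}\label{eq:scaling}
  64C_0B\le\omega\kappa_m.
\end{equation}
If, in addition, at most $m$ of the $\phi_i$ are nonaffine, the instance lies in $\mathcal F'$.
It lies in $\mathcal F$ if their indices are at most $m$.
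It then suffices to show that a point with $\norm{\nabla F}\le1/8$ is hard to find.

\begin{lemma}\label{lem:phases}
Suppose that each of $T$ successive phases, conditionally on everything before it, ends within $q$ queries with probability at most $1/8$.
Then all phases end within $Tq/2$ queries in total with probability at most $1/4$.
\end{lemma}
\begin{proof}
The expected number of phases that end within $q$ queries is at most $T/8$.
The event in question requires at least $T/2$ such phases. Apply Markov's inequality.
\end{proof}

\subsection{Oracles with function values}
\begin{theorem}\label{thm:lowerval}
If $\bar L_1\Delta\ge2\epsilon^2$, then $Q_{\rm tuned}=\Omega(n+\max_mm^{3/2}\kappa_m)$ and $Q_{\rm val}=\Omega(nV)$.
\end{theorem}
\begin{proof}
\emph{Step 1: The term $n$.}
Let $D$ be a large multiple of $n$ and let $u\in\{\pm D^{-1/2}\}^D$ be uniform.
Split the coordinates into $n$ equal groups, and write $u=\sum_iu^{(i)}$ accordingly.
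Set $f_i(x):=\frac{L_i}2\norm x^2-2n\epsilon\inner{u^{(i)}}x$.
The gap is $2\epsilon^2/\bar L_1\le\Delta$.
An $\epsilon$-stationary point satisfies $\norm{\bar L_1x/(2\epsilon)-u}\le1/2$, so it is nonzero and $\inner u{x/\norm x}\ge\sqrt3/2$.
After at most $n/4$ queries, the queried pieces have total norm at most $1/2$, and the other signs are still uniform.
By \eqref{eq:hoeffding}, the success probability is at most $e^{-D/128}$.
Hence $Q_{\rm tuned}>n/4$.

\emph{Step 2: A chain with shared links.}
Let $\gamma,T\ge1$ be integers and let $D$ be a multiple of $\gamma$.
Split the coordinates into $\gamma$ equal groups and write $u_j=\sum_{a=1}^\gamma u_{ja}$.
Put $\Psi_0:=1$, $\Psi_j:=\chi(4\zeta_j-1)$, and
\[
  \phi_{ja}(x):=-\Psi_{j-1}\cdot\Big(\frac1{\sqrt\gamma}+\sqrt\gamma\inner{u_{ja}}{\rho(x_j)}\Big)
  +\frac{\one[j=1]}{2\sqrt\gamma}\sum_{l=1}^T\nu(x_l).
\]
For each $j$, give the terms $\phi_{j1},\dots,\phi_{j\gamma}$ to $\gamma$ distinct components, called the \emph{holders} of link $j$.
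Let $\phi_i$ be the sum of the terms held by $i$.
Since $\sqrt\gamma u_{ja}$ is a unit vector, the first part of $\phi_{ja}$ has a universally bounded Hessian, and it involves only blocks $j-1$ and $j$.
Thus every $\phi_i$ is $C_0$-smooth.
Moreover, $\sum_i\phi_i=\sqrt\gamma F$, where
\[
  F(x)=\sum_{j=1}^T\Big[\frac12\nu(x_j)-\Psi_{j-1}\cdot(1+\zeta_j)\Big].
\]
The gap of $F$ is at most $2T$, so \eqref{eq:scaling} holds if
\begin{equation}\label{eq:length}
  128C_0T\le\sqrt\gamma\,\kappa_m.
\end{equation}
Suppose that $\zeta_T\le1/2$, and let $j$ be the first index with $\zeta_j\le1/2$.
Then $\Psi_{j-1}=1$.
Since $\chi'\ge0$ and all factors $1+\zeta_l$ are nonnegative, $\nabla_{x_j}F=\frac12\rho(x_j)-a\nabla\zeta_j$ with $a\ge1$.
Lemma~\ref{lem:gadget} gives $\norm{\nabla F}>1/8$.

\emph{Step 3: Links are discovered in order.}
Run an algorithm with $Q$ queries against the following auxiliary oracle, which works in phases $1,\dots,T$.
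In phase $j$, it answers after deleting all terms $\phi_{la}$ with $l>j$.
If the queried component holds $\phi_{ja}$, it also discloses $u_{ja}$.
Once at least $\gamma/64$ pieces of $u_j$ have been disclosed, the phase ends, and the oracle discloses all of $u_j$ and the holders of link $j$.
Every answer is determined by disclosed information, so the undisclosed signs remain independent and uniform.

Consider a query or output point chosen in phase $j$.
At that moment, the disclosed part of each $u_l$ with $l\ge j$ has norm less than $1/8$.
By \eqref{eq:hoeffding}, the point satisfies $\zeta_l<1/4$ for all $l\ge j$, except with probability at most $Te^{-D/128}$.
Choose $D$ so that $(Q+1)Te^{-D/128}\le1/8$.
Then, with probability at least $7/8$, the deleted terms vanish near every query point, and the true and auxiliary runs coincide.
On this event, an output chosen before phase $T$ ends has $\zeta_T<1/4$ and fails.
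Therefore
\begin{equation}\label{eq:success}
  \Pr[\text{success}]\le\tfrac18+\Pr[\text{all auxiliary phases end within $Q$ queries}].
\end{equation}

\emph{Step 4: Known constants.}
Fix $m$ and let $\gamma:=m$ and $T:=\lfloor\sqrt m\kappa_m/(128C_0)\rfloor$.
If $T=0$, then $m^{3/2}\kappa_m=O(n)$ and Step 1 suffices.
Otherwise, let components $1,\dots,m$ hold every link.
Each phase takes at least $m/64$ queries, so \eqref{eq:success} gives $Q_{\rm tuned}\ge Tm/64=\Omega(m^{3/2}\kappa_m)$.

\emph{Step 5: Unknown constants.}
Let $m$ attain the maximum defining $V$, and let $T:=\lfloor V/(256C_0)\rfloor$.
By Step 1, we may assume that $T\ge1$.
Put $\gamma:=\lfloor m/V\rfloor\ge m/(2V)$.
Since $m\kappa_m^2\ge V^3$, we have $\sqrt\gamma\kappa_m\ge V/\sqrt2$, which implies \eqref{eq:length}.
Also $T\gamma\le m/2$.
Give the $T\gamma$ terms to distinct components, uniformly at random.

At the start of phase $j$, the holders of link $j$ are uniformly distributed among at least $n/2$ indices.
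By exchangeability, any $q$ adaptive queries meet at most $2q\gamma/n$ distinct holders in expectation.
The phase therefore ends within $q:=n/1024$ queries with probability at most $1/8$.
By Lemma~\ref{lem:phases} and \eqref{eq:success}, an algorithm with $Q\le Tn/2048$ succeeds with probability at most $3/8$.
Hence $Q_{\rm val}=\Omega(nV)$.
\end{proof}

\subsection{Oracles without function values}
A component shaped like a staircase has zero gradient away from a few thin walls.
Its values reveal it at once, but a gradient query must guess both the component and a wall.
We force the algorithm to solve many such searches in sequence.

\begin{theorem}\label{thm:lowergrad}
If $\bar L_1\Delta\ge2\epsilon^2$, then $Q_{\rm grad}=\Omega(nG)$.
\end{theorem}
\begin{proof}
Let $m$ attain the maximum defining $G$.
If $\kappa_m\le m$, then $G=(m\kappa_m^2)^{1/3}\le V$, and Theorem~\ref{thm:lowerval} applies.
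So assume that $\kappa_m>m$, in which case $G=\sqrt{m\kappa_m}$ and $V\ge m$.
Put
\[
  T:=\max\{1,\lfloor m/2\rfloor\},\qquad w:=\big\lfloor\sqrt{\kappa_m/(512C_0T)}\big\rfloor.
\]
If $w<64$, then $G=O(m)=O(V)$ and we are again done.
Assume that $w\ge64$.
Then $Tw=\Theta(G)$, and we show that $Q\le Tnw/64$ queries do not suffice.

\emph{Step 1: Staircases.}
For an integer $a\ge1$, call $[3wa,3w(a+1))$ cell $a$.
Given $c\in[w]$, mark the cells with $a\equiv c\pmod w$.
The closed middle third of a marked cell is a \emph{wall}.
Define
\begin{gather*}
  W_c(s):=3w^2\sum_{a\text{ marked}}\chi(s/w-3a-1),\qquad
  R(s):=\int_{-\infty}^s\chi(2t+1)\,dt,\\
  \Gamma_c(s):=\sum_{a\text{ marked}}\big[\chi(s/w-3a)-\chi(s/w-3a-2)\big].
\end{gather*}
The derivative $W_c'$ vanishes off the walls, $0\le W_c'\le6w$, and $|W_c''|=O(1)$.
The $k$th wall ends before $3w^2(k+1)$ and contributes a rise of $3w^2$, so $W_c(s)\ge\max\{0,s-6w^2\}$.
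The gate $\Gamma_c$ takes values in $[0,1]$, equals $1$ on the walls, vanishes outside the marked cells, and satisfies $|\Gamma_c'|\le2/w\le1/4$.
The ramp $R$ vanishes for $s\le-1/2$, has slope $1$ for $s\ge0$, and is at most $\max\{0,s+1/2\}$.

\emph{Step 2: The instance for $m\ge2$.}
Choose distinct indices $i_1,\dots,i_T\in\{2,\dots,n\}$ uniformly, and independent uniform $c_1,\dots,c_T\in[w]$.
With $\zeta_{T+1}:=0$, set
\[
  \phi_1:=\sum_{j=1}^T\Big[\frac12\nu(x_j)-R(z_j)\Big]-\zeta_1,\qquad
  \phi_{i_j}:=W_{c_j}(z_j)-\Gamma_{c_j}(z_j)\,\zeta_{j+1},
\]
and let all other components vanish.
There are $T+1\le m$ nonzero components.
The only Hessian term that is not evidently bounded is $W_{c_j}'(z_j)\nabla^2z_j$.
On a wall, $\nu(x_j)\ge z_j\ge3w$, so this term has norm at most $2$.
Thus every component is $C_0$-smooth.
The gap of $F:=\sum_i\phi_i$ is at most $T(6w^2+2)\le8Tw^2$, so \eqref{eq:scaling} holds with $\omega=1$.

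Suppose that some $z_j$ lies outside the walls of $c_j$, and take the first such $j$.
The coefficient of $\zeta_j$ in $F$ is then $-1$, so
\[
  \nabla_{x_j}F=\tfrac12\rho(x_j)-\nabla\zeta_j-\theta\nabla z_j,\qquad
  \theta=R'(z_j)+\Gamma_{c_j}'(z_j)\zeta_{j+1}.
\]
If $z_j\le0$, then $\zeta_j\le1/2$ and $\theta\ge0$.
If $z_j>0$, then $\theta\ge3/4$.
In both cases, Lemma~\ref{lem:gadget} gives $\norm{\nabla F}>1/8$.
A successful output therefore has $z_T$ in a wall, and in particular $\zeta_T>1/2$.

\emph{Step 3: Walls are discovered in order.}
Let the algorithm finish by querying all $n$ components at its output.
It then makes at most $Q+n\le Tnw/32$ queries.
We again use an auxiliary oracle.
In phase $j$, the vectors $u_1,\dots,u_j$ and the pairs $(i_l,c_l)$ with $l<j$ are disclosed.
The oracle returns gradients after deleting $R(z_l)$ and $\phi_{i_l}$ for all $l>j$.
The phase ends when component $i_j$ is queried with $z_j$ in a cell marked by $c_j$.
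Every earlier query to $i_j$ returns zero, exactly as a zero component would.

A point chosen in phase $j$ is independent of $u_{j+1},\dots,u_T$.
For large $D$, \eqref{eq:hoeffding} shows that, with probability at least $7/8$, every query of every phase $j$ has $\zeta_l<1/4$ for all $l>j$.
Then $z_l<-1/2$, the deleted terms vanish nearby, and the true and auxiliary runs coincide.
On this event, a successful output cannot be chosen before phase $T$, and the final $n$ queries end that phase if it has not ended already.
Success thus requires all phases to end.

At the start of phase $j$, the pair $(i_j,c_j)$ is uniform among $(n-j)w\ge nw/2$ possibilities.
Each query tests at most one of them, and a miss reveals nothing else about the pair.
The phase ends within $q:=nw/16$ queries with probability at most $1/8$.
By Lemma~\ref{lem:phases}, the success probability is at most $1/8+1/4<1/2$.

\emph{Step 4: The case $m=1$.}
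Work on the real line with $\phi_i(s):=-s/n+\one[i=i_1]W_c(s)$, where $(i_1,c)$ is uniform in $[n]\times[w]$.
The function $F(s)=W_c(s)-s$ has gap at most $6w^2$ and derivative $-1$ off the walls.
Append $n$ queries at the output as before.
Success requires that one of at most $nw/32$ queries guess $(i_1,c)$, which has probability at most $1/32$.
\end{proof}

\paragraph{Related work.}
Chains of hidden directions and the soft projection $\rho$ follow \citet{carmon2020}, and chains that advance only with small probability follow \citet{arjevani2023}.
The finite-sum bounds of order $\sqrt n$ in \citep{fang2018,zhou2019,li2021} concern average smoothness.
As \citet{wu2026} report, the case of equal individual constants was settled in 2026 by a technique called dense weak hiding.
We claim no novelty for that case, or for spreading a weak signal over many components.
Hiding a steep rise from a gradient oracle is due to \citet{chewi2023}, who study one function of one variable.
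Our constructions add unknown holders for each link, and gates that prevent the searches from being run in parallel.

\section{The price of parameter-freeness}\label{sec:price}
The upper and lower bounds now combine into the main result.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property.
For all $n\ge2$, $L_1\ge\dots\ge L_n\ge0$ and $\Delta,\epsilon>0$ with $\bar L_1\Delta\ge2\epsilon^2$,
\begin{align*}
  c\,(n+Sh^{-3/2})&\le Q_{\rm tuned}\le Ch^2(n+S),\\
  c\,(n+Sh^{-3/2}+nV)&\le Q_{\rm val}\le Ch^3(n+S+nV),\\
  c\,(n+Sh^{-3/2}+nG)&\le Q_{\rm grad}\le Ch^2(n+S+nG).
\end{align*}
The first upper bound uses no function values.
The other two are also attained, in expected number of queries, by algorithms with no information about $L$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorems~\ref{thm:lowerval} and~\ref{thm:lowergrad} and Lemma~\ref{lem:sums}.
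For the upper bounds, use Theorems~\ref{thm:free} and~\ref{thm:test} with the least admissible $P$, and abort at four times the bound on the expected cost.
The success probability remains at least $1/2$.
The last assertion is Corollary~\ref{cor:free}.
\end{proof}

\begin{corollary}\label{cor:price}
Taking suprema over all $L,\Delta,\epsilon$ allowed in Theorem~\ref{thm:main}, we have
\[
  \sup\frac{Q_{\rm val}}{Q_{\rm tuned}}=\tilde\Theta(n^{2/5}),\qquad
  \sup\frac{Q_{\rm grad}}{Q_{\rm tuned}}=\tilde\Theta(n^{1/2}),\qquad
  \sup\frac{Q_{\rm grad}}{Q_{\rm val}}=\tilde\Theta(n^{1/2}).
\]
\end{corollary}
\begin{proof}
A minimum is at most a weighted geometric mean, so
\[
  \min\{m,(m\kappa_m^2)^{1/3}\}\le m^{2/5}(m\kappa_m^2)^{1/5}=(m^{3/2}\kappa_m)^{2/5}.
\]
Hence $V\le S^{2/5}$.
Similarly, $G\le\max_m(m\kappa_m)^{1/2}\le S^{1/2}$.
The upper bounds follow from $nS^\alpha\le n^\alpha(n+S)$ for $0\le\alpha\le1$.

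For the first lower bound, let $m:=\lceil n^{2/5}\rceil$, set $\kappa_1=\dots=\kappa_m=m$, and let the other entries vanish.
Then $S=\Theta(n)$ and $V=m$.
For the other two, take $\kappa=(n,0,\dots,0)$, which gives $S=n$, $V=1$ and $G=\sqrt n$.
\end{proof}

\paragraph{Related work.}
Comparing tuned and untuned performance in this way follows the price of adaptivity of \citet{carmon2024} in stochastic convex optimization.
For stochastic nonconvex problems with a few unknown scalars, \citep{attia2024,khaled2024,zhao2026} match the high-probability rate of tuned SGD up to logarithms.
Corollary~\ref{cor:price} shows that such a guarantee is impossible when each component has its own unknown constant.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to powers of $\log n$, the dimension-free complexity of nonconvex finite sums for every vector of smoothness constants, with and without knowledge of that vector.
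Normalized steps with random audits are optimal among gradient-only methods in this sense, and they match the tuned complexity at high accuracy.
At moderate accuracy, both prior knowledge and acceptance tests can save polynomial factors.

The exact powers of $\log n$ remain open.
Most of our lower bounds need high dimension, and the answer may differ when $d$ is small.
It would also be of interest to find the corresponding three complexities for Newton-type methods with unknown componentwise Hessian constants.

\end{document}
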